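# A Short Proof of Exponential Convergence Rates for Penalized Logistic Classification

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $\hat f_n$ minimize the empirical logit risk of $n$ i.i.d. labelled examples plus the penalty $\lambda\|f\|^2$ over a Hilbert space $\mathcal H$ whose norm dominates the uniform and Lipschitz norms. Koltchinskii and Beznosova proved that the expected excess risk of $\mathrm{sign}(\hat f_n)$ is exponentially small when the regression function is almost surely bounded away from zero, the log-odds function belongs to $\mathcal H$, the unit ball of $\mathcal H$ satisfies a uniform entropy bound, and $\lambda$ lies in an explicit interval depending on $n$, $\mathcal H$ and the distribution. We give a short self-contained proof, with the same interval, an exponent at least as large, and explicit constants. A Gaussian integral and a comparison of volumes replace the localized empirical process bounds and the peeling argument. The only tail inequality used is Markov's.

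## 1 Introduction

Consider an instance $X$ in a metric space $(S,d)$ and a label $Y\in\{-1,1\}$. Write $P$ for the law of $(X,Y)$, $\Pi$ for the law of $X$, and $\eta(x):=\mathbb E(Y|X=x)$. Let $\mathcal H$ be a Hilbert space of real functions on $S$ such that, for all $f\in\mathcal H$ and $x,y\in S$,

$$|f(x)|\le\|f\|,\qquad |f(x)-f(y)|\le\|f\|\,d(x,y). \tag{1}$$

In particular, $f(x)=\langle f,k_x\rangle$ for some $k_x\in\mathcal H$. Given an i.i.d. sample $(X_1,Y_1),\dots,(X_n,Y_n)$ from $P$ and $\lambda>0$, define

$$\hat f_n:=\operatorname*{argmin}_{f\in\mathcal H}\Big[\frac1n\sum_{i=1}^n\ell(Y_if(X_i))+\lambda\|f\|^2\Big],\qquad \ell(u):=\log_2(1+e^{-u}). \tag{2}$$

The functional is continuous and strongly convex, so it has a unique minimizer. We compare the risk $R_P(f):=P\{(x,y):y\ne\mathrm{sign}(f(x))\}$ of this minimizer with the Bayes risk $R_*:=R_P(\eta)$. The two main assumptions are:

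(a) for some version of $\eta$, the function $f_*:=\log\frac{1+\eta}{1-\eta}$ belongs to $\mathcal H$;

(b) $\delta(P):=\sup\{\delta>0:\Pi\{|\eta|\le\delta\}=0\}>0$.

Audibert and Tsybakov [1] obtained exponential rates for plug-in classifiers under condition (b). Koltchinskii and Beznosova [10] did so for (2), under (a), (b) and the further conditions recalled in Section 2. The purpose of this note is to give an elementary proof of their theorem.

The proof in [10] has two parts. The first perturbs $\hat f_n$ by a bump function to show that a minimizer of moderate norm rarely has the wrong sign at a given point. We keep this idea and shorten the calculation. The second part, which is the deep one, shows that $\|\hat f_n\|$ is rarely large. It applies, on dyadic shells, a lemma that is stated without proof and rests on the local Rademacher theory of Koltchinskii [9] and on estimates like those of Blanchard, Lugosi and Vayatis [2]. We replace this part by two short lemmas, both proved in full. Lemma 1 bounds an exponential moment of $\|\hat f_n-f_*\|^2$ by a determinant. Lemma 2 bounds the determinant by covering numbers at a single scale.

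Later work obtains exponential rates by showing that the estimator is close to the minimizer of the penalized *true* risk; see Pillaud-Vivien, Rudi and Bach [14], Nitanda and Suzuki [13], and Vigogna, Meanti, De Vito and Rosasco [17]. That route is short if one only wants some exponential rate for a fixed, sufficiently small $\lambda$, but it does not recover the theorem of [10]. For the logit loss it leaves the upper threshold for $\lambda$ unspecified and gives an exponent proportional to $n\lambda^2$ (see [13, Corollary 1], for averaged stochastic gradient descent). The exponent in [10] is linear in $\lambda$ for small $\lambda$, and $n\lambda^2\to0$ at the smallest values allowed there. Cabannes and Vigogna [3] treat the hinge loss, and point to a further route for the logit loss through interpolation inequalities and the self-concordance bounds of [12]. We know of no earlier proof of the full statement other than the original one.

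The ideas behind our lemmas have a history. Lemma 1 is an instance of the method of mixtures (Robbins [15]). The Gaussian determinant bound in it is essentially that of Kakade, Seeger and Foster [7], and closely related confidence bounds appear in Clerico, Flynn, Kotłowski and Neu [5] and in Kirschner, Krause, Meziu and Mutný [8]. The logarithm of the determinant is known as the information gain. It has been bounded through spectral and approximation properties of the kernel by Vakili, Khezeli and Picheny [16] and by Janz, Akhavan and Tsybakov [6]. Lemma 2 instead applies to every principal minor the classical volume bound for covering numbers (see [4], and [11] for a related use). We are not aware of an earlier statement of it in this form.

## 2 Main Result

We first recall the remaining conditions and notation of [10]. Let $B_{\mathcal H}$ be the unit ball of $\mathcal H$, and let $N(B_{\mathcal H};L_2(Q);u)$ be its covering number by $L_2(Q)$-balls of radius $u$. The entropy assumption is that, for some $A>0$ and $\rho\in(0,2)$,

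$$\log N(B_{\mathcal H};L_2(Q);u)\le (A/u)^\rho\quad\text{for all } u>0 \text{ and all probability measures } Q. \tag{3}$$

Write $B(x,\delta)$ for an open ball in $S$, and $\Pi h:=\int h\,d\Pi$. The class $\mathcal H(x,\delta)$ of bump functions at $x$ consists of those $h\in\mathcal H$ for which

$$0\le h\le2\delta,\qquad h\ge\delta\ \text{ on } B(x,\delta/2),\qquad \Pi\big(hI_{B(x,\delta)^c}\big)\le\delta\,\Pi h .$$

With the convention $\inf\emptyset=\infty$, put

$$q(x,\delta):=\inf_{h\in\mathcal H(x,\delta)}\|h\|,\qquad p(x,\delta):=\delta^2\,\Pi(B(x,\delta/2)).$$

Fix any $U\ge32(\|f_*\|\vee1)$ and any $\varepsilon>0$, and define

$$\delta_0:=\frac{\delta(P)}U,\qquad S_0:=\{x:|\eta(x)|\ge\delta(P)\},\qquad \bar p:=\inf_{x\in S_0}p(x,\delta_0),$$

$$\lambda^-:=\frac{A^{2\rho/(2+\rho)}}{n^{2/(2+\rho)}}\vee\varepsilon,\qquad \lambda^+:=\frac1{4U}\inf_{x\in S_0}\frac{p(x,\delta_0)}{q(x,\delta_0)}.$$

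In [10] it is assumed that $\bar p>0$ and that $q(\cdot,\delta_0)$ is bounded; the latter is verified there for Sobolev spaces. Then $\lambda^+>0$, and $[\lambda^-,\lambda^+]$ is nonempty for small $\varepsilon$ and large $n$.

**Theorem 1.** *Assume (1), (a), (b) and (3). For every $n\ge1$ and every $\lambda\in[\lambda^-,\lambda^+]$, the classifier defined by (2) satisfies*

$$\mathbb E\big(R_P(\hat f_n)-R_*\big)\le\exp\Big\{-\frac{nU^2(\bar p\wedge\lambda)}{256}\Big\}\le e^{-\beta n},\qquad \beta:=4(\bar p\wedge\varepsilon).$$

Theorem 1 of [10] is the bound $e^{-\beta n}$ with $\beta=C^{-1}(\bar p\wedge\varepsilon)$ and $U=K(\|f_*\|\vee L\vee1)$, where $L$ is a Lipschitz constant of $\eta$ and $K,C$ are sufficiently large constants. It therefore follows, for any $K\ge32$ and $C\ge1/4$, whatever the values of $A$ and $\rho$. The restriction $\varepsilon>K(\log\log n)/n$ imposed in [10] is not needed.

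As in [10], the theorem concerns the logit loss. That paper remarks in passing that similar losses could be used. We make no such claim, since Lemma 1 uses the fact that $\ell$ is a negative log-likelihood.

## 3 Proof

The excess risk of $f$ is the integral of $|\eta|$ over the set where $\mathrm{sign}(f)\ne\mathrm{sign}(\eta)$, and $\Pi(S_0)=1$. By Fubini's theorem, it is enough to prove that for each $x\in S_0$

$$|\eta(x)|\;\mathbb P\{\hat f_n(x)\eta(x)\le0\}\le\exp\Big\{-\frac{nU^2(\bar p\wedge\lambda)}{256}\Big\}. \tag{4}$$

Reversing all labels changes the signs of $\eta$, $f_*$ and $\hat f_n$, so we may suppose that $a:=\eta(x)>0$. Thus $a\ge U\delta_0\ge32\delta_0$. Following [10], we split

$$\mathbb P\{\hat f_n(x)\le0\}\le\mathbb P\{\hat f_n(x)\le0,\ \|\hat f_n\|\le U/2\}+\mathbb P\{\|\hat f_n\|>U/2\}. \tag{5}$$

Put $s:=n\lambda\log2$. Multiplied by $n\log 2$, the functional in (2) becomes

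$$F(f):=\sum_{i=1}^n\log\big(1+e^{-Y_if(X_i)}\big)+s\|f\|^2 .$$

For $y=\pm1$, the derivative of $u\mapsto\log(1+e^{-yu})$ is $-\frac12(y-\tanh(u/2))$. Hence the equation $\nabla F(\hat f_n)=0$ reads

$$4s\hat f_n=\sum_{i=1}^n\Big(Y_i-\tanh\frac{\hat f_n(X_i)}2\Big)k_{X_i}. \tag{6}$$

**The first term in (5).** Let $B:=B(x,\delta_0)$ and $m:=\Pi(B(x,\delta_0/2))$. Every $h\in\mathcal H(x,\delta_0)$ has $\|h\|\ge h(x)\ge\delta_0$. Together with $\lambda\le\lambda^+$, this gives

$$\delta_0\le q(x,\delta_0)\le\frac{\delta_0^2m}{4U\lambda}. \tag{7}$$

Choose $h\in\mathcal H(x,\delta_0)$ with $\|h\|\le2q(x,\delta_0)$ and set $\varphi:=h/\delta_0$. Then

$$0\le\varphi\le2,\qquad \Pi\varphi\ge m,\qquad \Pi(\varphi I_{B^c})\le\delta_0\Pi\varphi,\qquad 2U\lambda\|\varphi\|\le\delta_0\Pi\varphi .$$

Define $b:=\frac a4I_B+I_{B^c}$ and the i.i.d. variables $\xi_i:=(Y_i-b(X_i))\varphi(X_i)$.

Suppose that $\hat f_n(x)\le0$ and $\|\hat f_n\|\le U/2$. By (1), $\hat f_n\le U\delta_0/2\le a/2$ on $B$, so $\tanh(\hat f_n/2)\le b$ on all of $S$. Taking the inner product of (6) with $\varphi$, we get

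$$\frac1n\sum_{i=1}^n\xi_i\le\frac{4s}n\langle\hat f_n,\varphi\rangle\le2U\lambda\|\varphi\|\le\delta_0\Pi\varphi. \tag{8}$$

The mean of $\xi_1$ is considerably larger than this. Indeed, $\eta=\tanh(f_*/2)$ is Lipschitz with constant $U/64$, so $\eta\ge7a/8$ on $B$. Therefore $\eta-b\ge5a/8-3I_{B^c}$ on $S$, and

$$\mathbb E\xi_1\ge\Big(\frac{5a}8-3\delta_0\Big)\Pi\varphi\ge\Big(\frac a2+\delta_0\Big)\Pi\varphi .$$

Also $|\xi_1|\le2\varphi(X_1)\le4$, whence $\mathbb E\xi_1^2\le8\Pi\varphi$. Take $\theta:=a/32$. By Markov's inequality and the bound $e^{-u}\le1-u+u^2$ for $|u|\le1$, the probability that $n^{-1}\sum_i\xi_i\le\delta_0\Pi\varphi$ is at most

$$e^{n\theta\delta_0\Pi\varphi}\big(\mathbb Ee^{-\theta\xi_1}\big)^n\le\exp\Big\{-n\Big(\frac{\theta a}2-8\theta^2\Big)\Pi\varphi\Big\}=\exp\Big\{-\frac{na^2\,\Pi\varphi}{128}\Big\}.$$

In view of (8), we have shown that

$$\mathbb P\{\hat f_n(x)\le0,\ \|\hat f_n\|\le U/2\}\le e^{-na^2m/128}. \tag{9}$$

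**The second term in (5).** Let $G:=(\langle k_{X_i},k_{X_j}\rangle)_{i,j\le n}$ be the Gram matrix, and let $\mathbb E_Y$ denote conditional expectation given $X_1,\dots,X_n$.

**Lemma 1.** *Under (1) and (a),*

$$\mathbb E_Y\,e^{s\|\hat f_n-f_*\|^2}\le e^{s\|f_*\|^2}\det\Big(I+\frac G{8s}\Big)^{1/2}.$$

*Proof.* Fix $X_1,\dots,X_n$. For every $f\in\mathcal H$, the numbers $\prod_i(1+e^{-y_if(X_i)})^{-1}$, $y\in\{-1,1\}^n$, form a probability distribution. For $f=f_*$ it is the conditional law of the labels. A ratio of these likelihoods with the true one in the denominator has mean one, that is,

$$\mathbb E_Y\,e^{F(f_*)-F(f)}=e^{s\|f_*\|^2-s\|f\|^2}. \tag{10}$$

The second derivative of $\log(1+e^{-u})$ lies in $[0,1/4]$, and $\nabla F(\hat f_n)=0$. By Taylor's formula, for all $g\in\mathcal H$,

$$s\|g\|^2\le F(\hat f_n+g)-F(\hat f_n)\le s\|g\|^2+\frac18\sum_ig(X_i)^2=:D(g).$$

The lower bound at $f_*-\hat f_n$ and the upper bound at $g$ give

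$$e^{s\|\hat f_n-f_*\|^2}\,e^{-D(g)}\le e^{F(f_*)-F(\hat f_n+g)}.$$

Integrate in $g$ with respect to Lebesgue measure on $V:=\mathrm{span}(k_{X_1},\dots,k_{X_n})$. This space does not depend on the labels and, by (6), contains $\hat f_n$. So the right-hand side integrates to $\int_Ve^{F(f_*)-F(f)}df$. Applying $\mathbb E_Y$ and using (10), we obtain

$$\mathbb E_Y\,e^{s\|\hat f_n-f_*\|^2}\int_Ve^{-D(g)}dg\le e^{s\|f_*\|^2}\int_Ve^{-s\|f\|^2}df .$$

The eigenvalues of the quadratic form $\sum_ig(X_i)^2$ on $V$ are the nonzero eigenvalues of $G$. Hence the Gaussian integral on the right is $\det(I+G/(8s))^{1/2}$ times the one on the left. $\square$

**Lemma 2.** *Under (1) and (3), if $\lambda\ge\lambda^-$, then for all $X_1,\dots,X_n\in S$*

$$\det\Big(I+\frac G{8s}\Big)\le2e^{2n\lambda}.$$

*Proof.* The condition $\lambda\ge\lambda^-$ implies $(A/\sqrt\lambda)^\rho\le n\lambda$, so $N(B_{\mathcal H};L_2(Q);\sqrt\lambda)\le e^{n\lambda}$ for every $Q$.

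Take any points $x_1,\dots,x_j\in S$, with Gram matrix $\Gamma$, and let $Q$ be their empirical measure. The map $f\mapsto(f(x_1),\dots,f(x_j))$ sends $B_{\mathcal H}$ onto an ellipsoid in $\mathbb R^j$ whose volume is $\sqrt{\det\Gamma}$ times that of the unit ball. It sends each $L_2(Q)$-ball of radius $\sqrt\lambda$ into a Euclidean ball of radius $\sqrt{j\lambda}$. Comparing volumes gives

$$\det\Gamma\le e^{2n\lambda}(j\lambda)^j. \tag{11}$$

For any square matrix $M$, $\det(I+M)$ is the sum of all principal minors of $M$, the empty minor being $1$. Apply (11) to each principal minor of $G$. Since $\binom njj^j\le(en)^j$ and $e<4\log2$,

$$\det\Big(I+\frac G{8s}\Big)\le e^{2n\lambda}\sum_{j=0}^n\binom nj\Big(\frac{j\lambda}{8s}\Big)^j\le e^{2n\lambda}\sum_{j\ge0}\Big(\frac e{8\log2}\Big)^j\le2e^{2n\lambda}.\qquad\square$$

Set $t:=n\lambda U^2/256$. By the choice of $U$, both $n\lambda$ and $n\lambda\|f_*\|^2$ are at most $t/4$, so the two lemmas yield

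$$\mathbb E\,e^{s\|\hat f_n-f_*\|^2}\le\sqrt2\,e^{t/2}.$$

If $\|\hat f_n\|>U/2$, then $s\|\hat f_n-f_*\|^2\ge sU^2/16\ge8t$. Markov's inequality now gives

$$\mathbb P\{\|\hat f_n\|>U/2\}\le\sqrt2\,e^{-2t}. \tag{12}$$

**Conclusion.** By (5), (9) and (12), the left-hand side of (4) is at most

$$a\big(e^{-na^2m/128}+\sqrt2\,e^{-2t}\big). \tag{13}$$

Since $a^2m\ge U^2\delta_0^2m\ge U^2\bar p$, this proves (4) up to the factor $a(1+\sqrt2)$. If $a\le1/3$, that factor is less than one and we are done.

Let $a>1/3$. By (7), $am\ge U\delta_0m\ge4\lambda U^2$, so $na^2m/128\ge2t$. Next, (11) for the single point $x$ says that $\|k_x\|\le\sqrt\lambda\,e^{n\lambda}$. Consequently

$$\frac23<2a\le f_*(x)\le\|f_*\|\sqrt\lambda\,e^{n\lambda}\le\frac12\sqrt t\,e^{t/4},$$

which forces $t>1$, because $e^{1/4}<4/3$. Thus (13) is at most $(1+\sqrt2)e^{-2t}\le e^{-t}$, and (4) holds in this case too.

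This proves the first inequality of Theorem 1. The second follows from $U\ge32$ and $\lambda\ge\varepsilon$. $\square$

## References

1. Audibert, J.-Y. and Tsybakov, A. Fast learning rates for plug-in classifiers. *Annals of Statistics*, 2007, 35, 608–633.
2. Blanchard, G., Lugosi, G. and Vayatis, N. On the rate of convergence of regularized boosting classifiers. *Journal of Machine Learning Research*, 2003, 4, 861–894.
3. Cabannes, V. and Vigogna, S. A case of exponential convergence rates for SVM. *AISTATS*, 2023. arXiv:2205.10055.
4. Carl, B. and Stephani, I. *Entropy, Compactness and the Approximation of Operators*. Cambridge University Press, 1990.
5. Clerico, E., Flynn, H., Kotłowski, W. and Neu, G. Confidence sequences for generalized linear models via regret analysis. *Preprint*, 2025. arXiv:2504.16555.
6. Janz, D., Akhavan, A. and Tsybakov, A. Maximum effective dimension and information gain. *Preprint*, 2026. arXiv:2608.24450.
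7. Kakade, S., Seeger, M. and Foster, D. Worst-case bounds for Gaussian process models. *Advances in Neural Information Processing Systems* 18, 2005.
8. Kirschner, J., Krause, A., Meziu, M. and Mutný, M. Confidence estimation via sequential likelihood mixing. *Preprint*, 2025. arXiv:2502.14689.
9. Koltchinskii, V. Local Rademacher complexities and oracle inequalities in risk minimization. *Annals of Statistics*, 2006, 34, 2593–2656.
10. Koltchinskii, V. and Beznosova, O. Exponential convergence rates in classification. *COLT*, 2005. doi:10.1007/11503415_20.
11. Li, Y. and Siegel, J. Entropy-based convergence rates of greedy algorithms. *Mathematical Models and Methods in Applied Sciences*, 2024, 34.
12. Marteau-Ferey, U., Ostrovskii, D., Bach, F. and Rudi, A. Beyond least-squares: fast rates for regularized empirical risk minimization through self-concordance. *COLT*, 2019. arXiv:1902.03046.
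13. Nitanda, A. and Suzuki, T. Stochastic gradient descent with exponential convergence rates of expected classification errors. *AISTATS*, 2019. arXiv:1806.05438.
14. Pillaud-Vivien, L., Rudi, A. and Bach, F. Exponential convergence of testing error for stochastic gradient methods. *COLT*, 2018.
15. Robbins, H. Statistical methods related to the law of the iterated logarithm. *Annals of Mathematical Statistics*, 1970, 41, 1397–1409.
16. Vakili, S., Khezeli, K. and Picheny, V. On information gain and regret bounds in Gaussian process bandits. *AISTATS*, 2021. arXiv:2009.06966.
17. Vigogna, S., Meanti, G., De Vito, E. and Rosasco, L. Multiclass learning with margin: exponential rates with no bias-variance trade-off. *ICML*, 2022. arXiv:2202.01773.
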